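# Reciprocal Short-Range Repulsion Cannot Guarantee Safety in a Bounded Workspace for Multiagent Systems of Order Three or Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

*A limit on repulsion-based collision avoidance is established for agents with $n$th-order Brunovsky dynamics, $n\ge3$, that must remain in a bounded region without jammed configurations. An input is called repulsive if it is a nonnegative combination of the gradients of the clearances within a given range. Its magnitude and the information it uses are unrestricted. We prove that a motion which survives a non-grazing encounter at clearance $h$ and closing speed $v$ must receive an impulse of order $v^{n-1}/h^{n-2}$ from a source other than short-range repulsion. If the range is below a constant fixed by $n$ and the geometry, and the remaining dynamics grow at most linearly, then every such encounter ends in a collision, an exit from the region, or a breakdown of the solution within time $O(h^{(n-2)/(n-1)}/v)$. Both orders are optimal. In a fenced workspace, a barrier potential of any range therefore protects all collision-free initial states if and only if $n\le2$. A short-range law that also pulls restores safety in a fenced workspace, under bounded uncertainty and arbitrary switching among leader-rooted graphs.*

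## Nomenclature

| Symbol | Meaning |
|---|---|
| $n,\ N,\ p$ | Order of the dynamics, number of followers, spatial dimension |
| $x,\ y,\ z=(x,y)$ | Stacked follower positions, leader position, configuration |
| $D,\ \nabla$ | Time derivative, gradient with respect to $x$ |
| $h_k,\ \mathcal K$ | Clearances, compact operating region |
| $u,\ g$ | Avoidance input, sum of all other terms in the dynamics |
| $\mu_k,\ R$ | Intensities and range of the repulsion |
| $\omega,\ \Omega$ | Pace of the motion and its running maximum |
| $L$ | Bound on the leader's velocity and acceleration |
| $(\cdot)_+$ | Positive part |

## 1 Introduction

A common way to make a formation controller safe is to add a term that pushes agents away from obstacles and from one another [2–5]. For first- and second-order agents this has a firm basis. An energy function bounds the repulsive potential, so a potential that diverges at contact prevents collisions at every initial speed, however short its range. Many vehicles, however, have higher order. A point mass with actuator lag has order three, and the position of a quadrotor has order four.

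Koulong and Pakniyat [1] apply repulsive terms to uncertain $n$th-order agents on a switching network. For $n\ge3$ they assert safety and bounded inputs when the repulsive gains are large enough. Their gain rule is checked at states where a clearance and its first $n-1$ derivatives vanish together, so it does not address an agent that arrives with positive closing speed. This raises the question of whether some better repulsion can give the guarantee they seek. One could try a stronger singularity, a larger gain, or feedback of the full state.

Several earlier results indicate difficulty. Linear systems of relative degree three or more are unstable under high-gain output feedback. Koren and Borenstein [6] analyzed oscillations of a potential-field steering model in narrow passages. Acary, Brogliato and Goeleven [7] treat hard unilateral constraints of high relative degree, for which the reaction must in general be a distribution rather than a positive measure. Oscillatory blow-up is known for scalar higher-order equations with superlinear restoring terms [8, 9]. These results concern a specified law, a scalar equation, or a reaction confined to the contact set. With a positive range and unlimited input, an isolated encounter can be survived. The issue is whether all the later encounters can be survived too.

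Recent work on high-order control barrier functions [10] is also related. Choi et al. [11] show that a safety filter can make internal states diverge. Kim, Diagne and Krstić [12] obtain safety between parallel boundaries with two barriers that are imposed everywhere. Schaa et al. [13] enforce distance constraints for higher-order agents by feeding back time derivatives of a barrier gradient. To our knowledge, no earlier theorem rules out all short-range repulsive laws for arbitrary order, number of agents and geometry.

This paper proves such a theorem. We assume a compact operating region without jammed configurations and a leader with bounded velocity and acceleration. Repulsion acts along clearance gradients, so forces between followers are equal and opposite. The contributions are:

1. **An impulse bound for every controller.** For $n\ge3$, a fixed fraction of the impulse needed to stop a non-grazing approach must come from something other than short-range repulsion (Theorem 4.1).
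2. **Failure of all short-range repulsive laws.** If the remaining dynamics satisfy a growth bound that includes linear growth, every such encounter leads to failure. For position-dependent repulsion, failure can also be caused by starting at rest near contact or by raising the gain (Corollaries 4.2 and 4.3).
3. **The exact order threshold.** In a fenced workspace with linearly growing dynamics, a barrier potential protects all collision-free initial states exactly when $n\le2$ (Theorem 4.4).
4. **Necessity of the sign and range restrictions.** Safety can be recovered by allowing the avoidance term to pull (Proposition 4.5). In a corridor, the critical range for an explicit family of initial states is the half-width (Proposition 5.1).

Section 2 states the model and assumptions. Section 3 develops the estimates, and Section 4 gives the main results. Section 5 works out the corridor, and Section 6 concludes. The two positive safety results are proved in the Appendix.

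## 2 Problem Formulation

Let $x=(x_1,\dots,x_N)\in\mathbb R^{Np}$ collect the follower positions, let $y\in\mathbb R^p$ be the leader position, and put $z=(x,y)$. We write the closed-loop Brunovsky dynamics as

$$x^{(n)}=g+u. \tag{1}$$

Here $u$ is the avoidance input. The term $g$ contains the drift, the disturbances and the formation protocol, including any adaptive part. The communication graph enters only through $g$.

Safety is described by finitely many continuous *clearances* $h_k(z)$. For agents of radius $r$, typical clearances are $\|x_i-x_j\|-2r$ and $\|x_i-y\|-2r$. An obstacle gives $\|x_i-O_c\|-r_c$, and a fence gives $\varrho^2-\|x_i\|^2$. The proofs do not use these formulas.

Fix a compact *operating region* $\mathcal K\subset\{z:h_k(z)\ge0\text{ for all }k\}$ near which every $h_k$ is smooth. We call $\mathcal K$ and the $h_k$ *the geometry*. The region is *fenced* if

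$$\mathcal K=\{(x,y):y\in Y,\ h_k(x,y)\ge0\text{ for all }k\}$$

for a compact set $Y$ containing the leader's path. A fenced region can be left only by violating a clearance. We assume that $(x,y(0))\in\mathcal K$ for some $x$.

**Definition 2.1.** A *motion* on $[0,T]$ is a $C^{n-1}$ curve $x$ with $x^{(n-1)}$ absolutely continuous. It is *safe* if $z(t)\in\mathcal K$ throughout. Given an initial state or history, the closed loop *fails by time $T$* if no solution continuing it is a safe motion on $[0,T]$.

**Definition 2.2.** Along a safe motion, $u$ is *repulsive with range $R$* if

$$u(t)=\sum_k\mu_k(t)\nabla h_k(z(t)), \tag{2}$$

where the $\mu_k\ge0$ are measurable and $\mu_k(t)=0$ whenever $h_k(z(t))>R$. We write $\mu=\sum_k\mu_k$.

The intensities may be unbounded. They may depend on every agent's state, on the past, and even on future disturbances. Two standard designs have this form.

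**Position-dependent repulsion.** Let

$$u=\Gamma\sum_km_k(h_k)\nabla h_k, \tag{3}$$

where $\Gamma>0$ and each profile $m_k\ge0$ is measurable and bounded on compact subsets of $(0,\infty)$. The avoidance terms of [1] have this form when their gains are symmetric scalars and their directions are those in the appendix of that paper.

A *barrier potential* is $U=\sum_kV(h_k)$, where $V:(0,\infty)\to[0,\infty)$ is smooth, convex and nonincreasing, with $V(0+)=\infty$. It gives (3) through $u=-\nabla U$. It has range $R$ if $V=0$ on $[R,\infty)$.

**Barrier filters with limited sensing.** A high-order barrier condition for $h_k$ is an affine inequality in $u$ with normal $\nabla h_k$. Suppose a filter minimizes $\|u\|^2$ subject to the conditions for all clearances within range. By the Karush–Kuhn–Tucker conditions, its output has the form (2), whatever class-$\mathcal K$ functions it uses.

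We measure the speed of a motion by its *pace* and the running maximum of the pace:

$$\omega(t)=\max_{1\le l\le n-1}\|x^{(l)}(t)\|^{1/l},\qquad \Omega(t)=\max_{0\le s\le t}\omega(s). \tag{4}$$

Running a motion $\lambda$ times faster multiplies its pace by $\lambda$.

**Assumption 2.1.** The leader is $C^2$, with $\|\dot y\|,\|\ddot y\|\le L$ for some $L\ge1$.

**Assumption 2.2 (no jamming).** For every $z\in\mathcal K$ there is $e\in\mathbb R^{Np}$ such that $e\cdot\nabla h_k(z)>0$ for all $k$ with $h_k(z)=0$.

This is the Mangasarian–Fromovitz condition. It holds for agents of radius $r$ among ball obstacles inside a spherical fence, provided the fence radius and the gaps between the obstacles, the leader and the fence all exceed $2Nr$. Each cluster of touching agents then touches at most one of these bodies. A cluster touching a ball is freed by a dilation about the ball's center, and an isolated cluster by any dilation. A cluster touching the fence is freed by an inward translation plus a small dilation.

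**Assumption 2.3 (growth).** Along safe motions, $\|g(t)\|\le G(\Omega(t))$, where $G$ is nondecreasing and $G(s)/s^n\to0$ as $s\to\infty$.

Any $g$ that grows at most linearly in the state, or in its running maximum, satisfies this with $G(s)=c(1+s^{n-1})$. This includes the adaptive protocol of [1] under every switching signal, given a bounded leader state and that paper's bounds on basis functions, ideal weights and approximation errors. Its weight estimates are stable filters driven by signals that grow linearly in the state.

Assumptions 2.1 and 2.2 are in force throughout. Assumption 2.3 is invoked where needed. We fix $H\ge1$ that bounds the first and second derivatives of all $h_k$ on $\mathcal K$ and satisfies

$$|h_k(z')-h_k(z)-h_k'(z)(z'-z)|\le H\|z'-z\|^2,\qquad z,z'\in\mathcal K. \tag{5}$$

## 3 Methodology

The argument has three steps. The impulse of a repulsive input is controlled by the pace. A bounded motion with almost no energy, on which almost no work is done, is almost stationary. Finally, short-range repulsion does little work, so it cannot raise the pace sharply along a motion that stays safe.

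### 3.1 Impulse of a Repulsive Input

**Lemma 3.1.** There are $\rho,\gamma\in(0,1]$ with the following property. For each $z_0\in\mathcal K$ there is a unit vector $e$ such that $e\cdot\nabla h_k(z)\ge\gamma$ whenever $z\in\mathcal K$, $\|z-z_0\|\le\rho$ and $h_k(z)\le\rho$.

*Proof.* Take a point of $\mathcal K$ and a unit vector $e$ from Assumption 2.2. On a neighborhood of that point, the clearances that vanish there have $e\cdot\nabla h_k$ bounded below by a positive constant. The other clearances are themselves bounded below by a positive constant. Choose a finite subcover. Take $\gamma$ and $\rho$ smaller than all these constants, with $2\rho$ also smaller than a Lebesgue number of the cover. ∎

Hence, if $u$ is repulsive with range at most $\rho$, then

$$\gamma\mu\le e\cdot u\le e\cdot x^{(n)}+\|g\|\qquad\text{while }\|z-z_0\|\le\rho. \tag{6}$$

Integrating (6) bounds the repulsive impulse by an increment of $x^{(n-1)}$ and the impulse of $g$.

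### 3.2 Power Identity and Rigidity

Let $P=\dot x\cdot x^{(n)}$ be the power, and put $q=\lceil n/2\rceil$. Then

$$P=\sum_{l=1}^{q}c_l\,D^{\,n+1-2l}\|x^{(l)}\|^2,\qquad c_l=(-1)^{l-1}\frac{n-1}{2(n-l)}\binom{n-l}{l-1}. \tag{7}$$

To see this, let $D_1$ and $D_2$ differentiate the two factors of $\dot x\cdot\dot x$. Then $P$ corresponds to $\frac12(D_1^{n-1}+D_2^{n-1})$. Waring's formula expresses this in terms of $D=D_1+D_2$ and $D_1D_2$, which gives (7) for smooth curves. The identity extends to motions by approximation. Note that $c_q\ne0$. For example, $P=\frac12D^2\|\dot x\|^2-\|\ddot x\|^2$ when $n=3$.

Define

$$Q=\sum_{l=1}^qc_l\,D^{2(q-l)}\|x^{(l)}\|^2. \tag{8}$$

For odd $n$ we have $Q=P$. For even $n$, $Q$ is an energy: $\dot Q=P$. In that case $Q$ is a linear combination of the products $x^{(l)}\cdot x^{(n-l)}$, $1\le l\le n-1$, so $|Q|$ is at most a constant times $\omega^n$.

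Put $\bar x=1+\max\{\|x\|:(x,y)\in\mathcal K\}$.

**Lemma 3.2.** Let $n\ge3$ and $\eta>0$. There are $K\ge1$ and $\delta>0$ such that every motion on $[-K,K]$ with

$$\|x\|\le\bar x,\qquad\omega\le2,\qquad\int_{-K}^K|Q|\,dt\le\delta$$

satisfies $\|x^{(l)}\|\le\eta$ on $[-1,1]$ for $1\le l\le n-2$.

*Proof.* Suppose not. Then for each integer $j\ge2$ there is a counterexample $X_j$ with $K=j$ and $\delta=1/j$.

Fix $\varphi\in C_c^\infty(-1,1)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-\frac12,\frac12]$. Multiply (8) by $\varphi(t/j)$ and integrate by parts. Since $\|X_j^{(l)}\|\le2^l$, we obtain

$$|c_q|\int_{-j/2}^{j/2}\|X_j^{(q)}\|^2dt\le\frac1j+\sum_{l<q}|c_l|\,4^l\,j^{1-2(q-l)}\|\varphi^{(2q-2l)}\|_{L^1}.$$

The right side tends to zero.

By the Arzelà–Ascoli theorem, a subsequence converges in $C^{n-2}$ on compact intervals to a bounded curve on $\mathbb R$. The $q$th distributional derivative of the limit vanishes. The limit is therefore a bounded polynomial, hence constant. So the derivatives of orders $1,\dots,n-2$ tend to zero uniformly on $[-1,1]$ along the subsequence, which is a contradiction. ∎

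### 3.3 Growth of the Pace

The next lemma is the central estimate. It combines a doubling argument with a rigidity statement, a strategy used for superlinear elliptic problems in [14].

**Lemma 3.3.** Let $n\ge3$. There are $\varepsilon\in(0,1)$ and $C_1$, depending only on $n$ and the geometry, with the following property. Let $\sigma\ge\max\{L,\Omega(t_0)\}$, and let a motion be safe on $[0,t_0+1/\sigma]$. Suppose that after $t_0$ it satisfies (1), where $u$ is repulsive with range $\varepsilon$ and

$$\int_{t_0}^{t_0+1/\sigma}\big(\|g\|-\varepsilon\Omega^n\big)_+dt\le\sigma^{n-1}. \tag{9}$$

Then

$$\Omega(t_0+\varepsilon/\sigma)\le\sigma/\varepsilon,\qquad\int_{t_0}^{t_0+\varepsilon/\sigma}\mu\,dt\le C_1\sigma^{n-1}. \tag{10}$$

*Proof.* In this proof, $C$ denotes constants that depend only on $n$ and the geometry. They do not depend on $\eta$, $K$ or $\varepsilon$. We first fix $\eta$ as specified in Part 4. We then take $K$ and $\delta$ from Lemma 3.2, and finally choose $\varepsilon$ small. Put $T=1+4K$, and require $\varepsilon\le\min\{\rho,1/T,\exp(-K)\}$.

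Pass to the time variable $s=\sigma(t-t_0)/\varepsilon$. This multiplies $\omega$ and $\Omega$ by $\varepsilon/\sigma$, and it multiplies $g$ and $\mu$ by $(\varepsilon/\sigma)^n$. The range is unchanged. The rescaled motion is safe on $[0,T]$, and

$$\Omega(0)\le\varepsilon,\qquad\|\dot y\|,\|\ddot y\|\le\varepsilon,\qquad\int_0^T(\|g\|-\varepsilon\Omega^n)_+ds\le\varepsilon.$$

We claim that $\Omega(1)<1$. Suppose otherwise.

**Part 1: Selection of a time scale.** Let $s_j$ be the first time at which $\Omega=2^j$. Then $s_0\le1$ and $\omega(s_j)=2^j$. Starting with $j=0$, pass from $j$ to $j+1$ as long as

$$\Omega(s_j+2K2^{-j})>2^{j+1}.$$

At each such step $s_{j+1}<s_j+2K2^{-j}$, so all the times examined are less than $T$. Since $\Omega(T)$ is finite, the process stops at some index $j_*$. Put $\Lambda=2^{j_*}$ and $s^*=s_{j_*}+2K/\Lambda$. Then $\Omega(s^*)\le2\Lambda$.

The points $s_1,\dots,s_{j_*}$ divide $[0,s^*]$ into intervals $I_0,\dots,I_{j_*}$. The interval $I_j$ has length at most $3K2^{-j}$, and $\Omega\le2^{j+1}$ on it. Summing a geometric series gives

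$$\int_0^{s^*}\|g\|\,ds\le\varepsilon+\varepsilon\int_0^{s^*}\Omega^nds\le CK\varepsilon\Lambda^{n-1}.$$

On $I_j$ we have $\|\dot z\|\le3\cdot2^j$. Thus $I_j$ splits into at most $CK$ pieces, on each of which $z$ moves by at most $\rho$. Integrate (6) on each piece, use $\|x^{(n-1)}\|\le2^{(j+1)(n-1)}$, and sum over the pieces and over $j$. This gives

$$\int_0^{s^*}\mu\,ds\le CK\Lambda^{n-1}.$$

Rescale once more by $t=\Lambda(s-s_{j_*})$, and put $a=\Lambda s_{j_*}$. We obtain a safe motion on $[-a,2K]$ with

$$\begin{gathered}\omega\le2,\qquad\omega(0)=1,\qquad\omega(-a)\le\varepsilon,\qquad\|\dot y\|,\|\ddot y\|\le\varepsilon,\\ \int_{-a}^{2K}\|g\|\,dt\le CK\varepsilon,\qquad\int_{-a}^{2K}\mu\,dt\le CK.\end{gathered} \tag{11}$$

These bounds do not depend on $a$.

**Part 2: The total work is small.** Write $h_k(t)=h_k(z(t))$. Because $n\ge3$, the bound $\omega\le2$ controls $\ddot x$. Hence $|\ddot h_k|\le C$.

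Let $t\in[-a,K]$ be a time at which $h_k(t)\le\varepsilon$. If $t-\sqrt\varepsilon\ge-a$, then safety and Taylor's formula give

$$0\le h_k(t\pm\sqrt\varepsilon)\le\varepsilon\pm\sqrt\varepsilon\,\dot h_k(t)+C\varepsilon.$$

Therefore $|\dot h_k(t)|\le C\sqrt\varepsilon$. If $t-\sqrt\varepsilon<-a$, the same bound follows from $|\dot h_k(-a)|\le C\varepsilon$ and $|\ddot h_k|\le C$.

By (1) and (2),

$$P=\dot x\cdot g+\sum_k\mu_k\big(\dot h_k-\partial_yh_k\cdot\dot y\big).$$

Only clearances that are at most $\varepsilon$ contribute to the sum. So (11) yields

$$\int_{-a}^K|P|\,dt\le CK\sqrt\varepsilon. \tag{12}$$

**Part 3: The lower derivatives are small.** If $a<K$, extend $x$ to $[-K,-a]$ by its Taylor polynomial of degree $n-1$ at $-a$, and set $g=0$ and $\mu=0$ there. The extension need not be safe. It has $P=0$, and it satisfies $\omega\le1$ and $\|x\|\le\bar x$ because $\varepsilon\exp(K)\le1$.

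For odd $n$, (12) bounds the integral of $|Q|$ directly. For even $n$, we use $|Q(-a)|\le C\varepsilon$ and $\dot Q=P$ to get $|Q|\le CK\sqrt\varepsilon$ on $[-K,K]$. In both cases

$$\int_{-K}^K|Q|\,dt\le CK^2\sqrt\varepsilon\le\delta$$

for small $\varepsilon$. Lemma 3.2 now gives

$$\|x^{(l)}\|\le\eta\quad\text{on }[-1,1],\qquad1\le l\le n-2. \tag{13}$$

**Part 4: The top derivative is small.** It remains to exclude a short spike in $x^{(n-1)}$. Take the vector $e$ of Lemma 3.1 at $z(0)$. Since $\|\dot z\|\le3$, inequality (6) holds on $[-\rho/3,\rho/3]$. On any extended part it holds trivially.

Apply the mean value theorem to $e\cdot x^{(n-2)}$ and use (13). This gives times $t_-\in(-\rho/3,-\rho/6)$ and $t_+\in(\rho/6,\rho/3)$ with

$$|e\cdot x^{(n-1)}(t_\pm)|\le12\eta/\rho.$$

Integrating (6) between them gives

$$\int_{t_-}^{t_+}\|x^{(n)}\|\,dt\le\int_{t_-}^{t_+}(H\mu+\|g\|)\,dt\le C(\eta+K\varepsilon).$$

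By (13), the mean of $x^{(n-1)}$ over $[t_-,t_+]$ has norm at most $6\eta/\rho$. Hence

$$\|x^{(n-1)}(0)\|\le C_*(\eta+K\varepsilon),$$

where $C_*\ge1$ depends only on $n$ and the geometry.

Fix $\eta=1/(4C_*)$, and require $K\varepsilon\le\eta$. Then every derivative of order $1,\dots,n-1$ has norm at most $\frac12$ at $t=0$. This contradicts $\omega(0)=1$ and proves the claim.

The claim gives the first bound in (10). In the variable $s$ we now have $\Omega\le1$ on $[0,1]$ and $\int_0^1\|g\|\,ds\le2\varepsilon$. Integrating (6) on at most $C$ pieces gives $\int_0^1\mu\,ds\le C$. This is the second bound, with $C_1=C\varepsilon^{1-n}$. ∎

## 4 Main Result

From now on, $\varepsilon$ is the constant of Lemma 3.3. Under Assumption 2.3 we put

$$B=\sup_{s\ge0}\big(G(s)-\varepsilon s^n\big)_+<\infty,\qquad\sigma_0=\max\{L,B^{1/n}\}.$$

Condition (9) then holds automatically for every $\sigma\ge\sigma_0$.

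### 4.1 The Impulse That Repulsion Cannot Supply

**Theorem 4.1.** Let $n\ge3$, and let Assumptions 2.1 and 2.2 hold. There is a constant $C_0$, depending only on $n$ and the geometry, with the following property. Consider a motion that is safe on $[0,t_0]$. Suppose that at $t_0$ some clearance has value $h=h_k(t_0)>0$ and closing speed $v=-\dot h_k(t_0)$, where

$$v\ge C_0\sqrt h\,\max\{L,\Omega(t_0)\}. \tag{14}$$

Put

$$J=\frac{v^{n-1}}{h^{n-2}},\qquad\tau=C_0\,\frac{h^{(n-2)/(n-1)}}{v}.$$

1. **Impulse bound.** Every safe continuation to $[0,t_0+\tau]$, however it is generated, satisfies
$$\int_{t_0}^{t_0+\tau}\big(\|x^{(n)}-u\|-\varepsilon\Omega^n\big)_+dt>\frac J{C_0} \tag{15}$$
for every $u$ that is repulsive with range $\varepsilon$ along it.

2. **Failure of repulsion.** Suppose also that Assumption 2.3 holds and that $v\ge C_0\sigma_0\sqrt h$. Then, for every repulsive law with range $R\le\varepsilon$, the closed loop (1) fails by time $t_0+\tau$.

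We call an encounter *non-grazing* when it meets these lower bounds on $v$. For a given bound on the pace, any fixed positive closing speed qualifies once $h$ is small enough.

*Proof.* **Part 1.** Put

$$\kappa=\frac{\varepsilon}{8H},\qquad C_0=\kappa^{1-n}\ge64H^2,\qquad\sigma_1=\max\{L,\Omega(t_0)\},\qquad\sigma=\kappa J^{1/(n-1)}.$$

Since $\|\dot z(t_0)\|\le2\sigma_1$, we have $v\le2H\sigma_1$. So (14) gives $\sqrt h\le2H/C_0\le1$. It follows that

$$J^{1/(n-1)}\ge v/\sqrt h\ge C_0\sigma_1. \tag{16}$$

In particular, $\sigma\ge\sigma_1$. Also $1/\sigma\le\tau$ and $\sigma^{n-1}=J/C_0$.

Suppose (15) is false for some $u$. Then Lemma 3.3 applies with $g=x^{(n)}-u$. It gives $\|x^{(n-1)}\|\le(\sigma/\varepsilon)^{n-1}$ on $[t_0,t_0+\varepsilon/\sigma]$. We show that this is too small to stop the approach.

Let $s=2h/v$. Then

$$\sigma s=2\kappa h^{1/(n-1)}\le\varepsilon,\qquad\sigma_1s\le2\sqrt h/C_0\le1.$$

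Write $z(t_0+s)=z(t_0)+s\dot z(t_0)+\vartheta$. Taylor's formula for $x$ and $y$ gives

$$\|\vartheta\|\le\sum_{l=2}^{n-2}\frac{(\sigma_1s)^l}{l!}+\Big(\frac{\sigma s}\varepsilon\Big)^{n-1}+\frac{Ls^2}2\le\frac{8h}{C_0^2}+\frac h{4H}\le\frac h{2H}.$$

Since $h/(2H)\le\sqrt h/C_0$, we also have $\|z(t_0+s)-z(t_0)\|\le5\sqrt h/C_0$. By (5),

$$h_k(t_0+s)\le h-vs+\frac h2+\frac{25Hh}{C_0^2}=-\frac h2+\frac{25Hh}{C_0^2}<0.$$

This contradicts safety and proves (15).

**Part 2.** Along a safe solution of (1), the left side of (15) is at most $B\tau$. As in (16), the additional hypothesis gives $J^{1/(n-1)}\ge C_0\sigma_0$. Hence $J^{n/(n-1)}\ge C_0^2B$, and

$$B\tau=BC_0J^{-1/(n-1)}\le J/C_0.$$

This contradicts (15). ∎

**Remark 4.1 (optimality).** The orders of $J$ and $\tau$ cannot be improved. Consider one agent in a corridor, approaching a wall head-on at constant speed $v$ from a small clearance $h$.

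- Let $\beta$ be smooth and nondecreasing, with $\beta(s)=s$ near zero and $\beta=\frac12$ on $[1,\infty)$. The displacement $h\beta(vt/h)$ stops the agent with total impulse $J\|\beta^{(n)}\|_{L^1}$.
- A single brief push of impulse $(n-1)!\,J$ makes the clearance approximately $h-vt+Jt^{n-1}$, which is positive. The agent then stays in the corridor for a time of order $J^{-1/(n-1)}$.

A threshold of order $\sqrt h$ is also needed in item 2. The motion $x=\sin t$ in $[-1,1]$ has bounded $g$, needs no avoidance input, and approaches the walls with $v\sim\sqrt{2h}$.

### 4.2 Consequences for Repulsive Control Laws

The first consequence is that short-range repulsion only postpones a failure, and only briefly.

**Corollary 4.2.** Let $n\ge3$ and let Assumptions 2.1–2.3 hold. Suppose a motion with $u=0$ is safe on $[0,t_*]$, $t_*>0$, and has positive clearances before $t_*$. Suppose exactly one clearance vanishes at $t_*$, with positive closing speed. Consider any repulsive law of range $R$ whose closed loop follows this motion until a clearance first equals $R$. For all sufficiently small $R$, this closed loop fails by time

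$$t_*+O\big(R^{(n-2)/(n-1)}\big),$$

uniformly over all such laws.

*Proof.* Let $t_0<t_*$ be the first time at which a clearance equals $R$. As $R\to0$, we have $t_0\to t_*$, the closing speed tends to a positive limit, and $\Omega(t_0)$ stays bounded. Apply Theorem 4.1 with $h=R$. ∎

For position-dependent repulsion, the restriction on the range can be removed. The terms of (3) with $h_k>\varepsilon$ are bounded, so they can be moved into $g$. This changes only $B$ and $\sigma_0$.

**Corollary 4.3.** Let $n\ge3$, let Assumptions 2.1–2.3 hold, and let $u$ be given by (3).

1. **Fast approach, any profiles.** Let $\xi$ be a unit vector and $s_*>0$. Suppose the segment $(x_0+s\xi,y(0))$, $0\le s\le s_*$, lies in $\mathcal K$ and has positive clearances for $s<s_*$. Suppose $h_k=0$ and $\xi\cdot\nabla h_k<0$ at its end. Start at $x_0$ with velocity $\nu\xi$ and zero higher derivatives. For all large $\nu$, the closed loop fails within time $O(1/\nu)$.

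2. **Close start, singular profile.** Suppose $m_k$ is nonincreasing and $\int_0^1m_k=\infty$. For every $b\ge0$ there is $h_*>0$ such that every initial state with $\omega(0)\le b$ and $0<h_k<h_*$ fails by time $1$. This includes states at rest.

3. **High gain, short range.** Suppose all profiles vanish beyond $R\le\varepsilon$, and $m_k$ is continuous and positive on $(0,R)$. Fix a safe history up to $t_0$ such that either $0<h_k(t_0)<R$, or $h_k(t_0)=R$ with positive closing speed. With $G$ held fixed, the closed loop fails by time $t_0+1$ for all large $\Gamma$.

*Proof.* (1) Choose $s_1<s_*$ so close to $s_*$ that $-\xi\cdot\nabla h_k>2C_0\sqrt{h_k}$ at $(x_0+s_1\xi,y(0))$. Suppose the solution is safe up to $s_1/\nu$, and put $X(s)=x(s/\nu)$.

As long as $X$ stays near the segment $s\le s_1$ and has pace at most $2$, the input $u$ is bounded independently of $\nu$. Therefore

$$\|X^{(n)}\|\le\nu^{-n}\big(G(2\nu)+O(1)\big)\to0.$$

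A continuity argument shows that $X\to x_0+s\xi$ in $C^{n-1}[0,s_1]$. At $t_0=s_1/\nu$ we thus have $\Omega(t_0)/\nu\to1$ and $v/\nu\to-\xi\cdot\nabla h_k$. Theorem 4.1 applies for large $\nu$, with $\tau=O(1/\nu)$.

(2) Suppose the solution is safe on $[0,1]$, and apply Lemma 3.3 at $t_0=0$ with $\sigma=\max\{\sigma_0,b\}$. The first bound in (10) gives constants $c,t_1>0$, independent of the initial state, such that $t_1\le\varepsilon/\sigma$ and

$$h_k(t)\le h_k(0)+ct\le\varepsilon\quad\text{on }[0,t_1]$$

whenever $h_k(0)\le\varepsilon/2$. The second bound gives

$$\Gamma\int_0^{t_1}m_k\big(h_k(0)+ct\big)\,dt\le C_1\sigma^{n-1}.$$

The left side tends to infinity as $h_k(0)\to0$, which is a contradiction.

(3) Here nothing has to be moved into $g$, so $\sigma=\max\{\sigma_0,\Omega(t_0)\}$ is independent of $\Gamma$. If the solution is safe up to $t_0+1$, then (10) bounds $\dot h_k$ and $\ddot h_k$ on $[t_0,t_0+\varepsilon/\sigma]$ independently of $\Gamma$. Hence $h_k$ lies in a fixed compact subset of $(0,R)$ during a fixed subinterval. This gives $\int\mu\,dt\ge c\Gamma$ with $c>0$, which contradicts (10) for large $\Gamma$. ∎

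Item 3 applies even when the unprotected motion would have passed safely. In that case the repulsion itself causes the failure. Thus no rule of the form "choose the gain large enough" can guarantee safety for these laws.

### 4.3 The Order Threshold for Barrier Potentials

**Theorem 4.4.** Let the region be fenced, and let Assumptions 2.1 and 2.2 hold. Let $u=-\nabla U$ for a barrier potential of any range. Let $g$ be a function of time and state that is measurable in time, continuous in the state, and of at most linear growth in the state, uniformly in time. The following are equivalent:

1. Every maximal solution with positive initial clearances exists and has positive clearances for all $t\ge0$.
2. $n\le2$.

For $n\ge3$ there is a nonempty open set of initial states from which every maximal solution has a finite lifetime $T_*$ and satisfies $\liminf_{t\to T_*}\min_kh_k(t)=0$.

*Proof.* The case $n\le2$ is the classical energy argument. Appendix A.1 gives it with the moving leader included.

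Let $n\ge3$. The compact slice $\{x:(x,y(0))\in\mathcal K\}$ has a boundary point, at which some $h_k$ vanishes. By Assumption 2.2, arbitrarily near that point there are configurations with all clearances positive. So the states with $\omega(0)<1$, positive clearances and $h_k<h_*$ form a nonempty open set.

By item 2 of Corollary 4.3, every maximal solution from this set has $T_*\le1$. If its clearances stayed bounded away from zero, then $u$ would be bounded. Gronwall's inequality would then bound the state, and the solution would extend past $T_*$. ∎

**Remark 4.2 (actuator lag).** A second-order agent with a first-order actuator lag obeys $\tau_a\dddot x+\ddot x=g+u$. After division by $\tau_a$, this has the form (1) with $n=3$. Under the hypotheses of Theorem 4.4, the classical guarantee for all collision-free initial states is therefore lost for every $\tau_a>0$.

### 4.4 A Short-Range Law That Also Pulls

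Theorem 4.1 requires an impulse from outside the repulsive cone. Differentiating the barrier gradient supplies one. This device is known; see, for example, [13]. We use it to show that short range alone is not the obstruction.

Let $\psi_i$ be constant formation offsets. In this subsection and Appendix A.2, the index $0$ denotes the leader, so $x_0=y$ and $\psi_0=0$. Let the communication graph switch measurably within a finite family of weighted digraphs, each with a spanning tree rooted at the leader. Normalize the weights so that $\sum_{j=0}^Na_{ij}(t)=1$, and put

$$\hat x_i=\psi_i+\sum_{j=0}^Na_{ij}(t)(x_j-\psi_j).$$

Let $w$ collect the drift and disturbances. For $\lambda>0$, use (1) with

$$\begin{aligned}g_i&=w_i-\sum_{l=1}^{n-1}\binom nl\lambda^{n-l}x_i^{(l)}-\lambda^n(x_i-\hat x_i),\\ u_i&=-(D+\lambda)^{n-1}\nabla_{x_i}U.\end{aligned} \tag{17}$$

The input $u_i$ depends only on the states of agent $i$ and of the bodies within its range.

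**Proposition 4.5.** Let $n\ge3$, let the region be fenced, and let Assumptions 2.1 and 2.2 hold. Let $U$ be a barrier potential with any range $R>0$. Suppose $\|w\|\le\bar w$, and suppose $y$ has bounded continuous derivatives through order $n-1$. For every switching signal and every initial state with positive clearances, the following hold under (17).

1. The solution exists for all time, its clearances are bounded away from zero, and its state and inputs are bounded.
2. If all clearances are at least $R$ on $[s,t]$, then
$$\max_i\|x_i(t)-\psi_i-y(t)\|\le C\exp\big(-c\lambda(t-s)\big)\|\xi(s)\|+C\Big(\frac L\lambda+\frac{\bar w}{\lambda^n}\Big).$$
Here $\xi$ collects the vectors $\xi_i^l=(1+D/\lambda)^l(x_i-\psi_i)-y$ for $0\le l\le n-1$. The constants $c,C>0$ depend only on $n$, $N$, $p$ and the graph family.

*Proof.* See Appendix A.2. ∎

No dwell time is needed. The term $g$ in (17) satisfies Assumption 2.3, so the negative results above apply to this same protocol when $u$ is replaced by repulsion. The proposition does not assert that encounters eventually cease.

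## 5 Numerical Example

The constant $\varepsilon$ comes from a compactness argument and is not explicit. In a corridor, the critical range and a failure time can be computed by hand.

Consider one agent in $[-W,W]$ with $g=0$ and clearances $W\pm x$. This also describes an agent on the axis between two ball obstacles. For $R<W$, every repulsive input satisfies $xu\le0$, and it vanishes for $|x|<W-R$. The proof below uses the sign-propagation argument of classical oscillation theory [8].

**Proposition 5.1.** Let $n\ge3$, $0<R<W$ and $\theta=\sqrt{R/W}$. Suppose $x(0)=0$, $\dot x(0)=v_0>0$ and $x^{(l)}(0)\ge0$ for $2\le l\le n-1$. Then every repulsive law of range $R$ fails by time

$$T_*=\frac{2W(1+\theta)}{(1-\theta)v_0}.$$

If instead $R>W$, each of these initial states can be kept safe forever by a repulsive input.

*Proof.* Suppose the motion is safe on $[0,T_*]$, and consider its first excursion into $x>0$. Say that a function *persists* if, once negative, it is nonincreasing for the rest of the excursion.

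The function $x^{(n-1)}$ persists because $u\le0$. Now suppose $f(0)\ge0$ and $\dot f$ persists. If $f(t)<0$, then $\dot f$ was negative at an earlier time and remains negative. So $f$ persists. By induction $\ddot x$ persists, and once $\ddot x$ is negative, so are all derivatives of orders $2,\dots,n-1$.

Let $t_1=\inf\{t:\ddot x(t)<0\}$. Before $t_1$ the speed is at least $v_0$. No input acts for $x<W-R$, so $x(t_1)\ge W-R$. After $t_1$ the velocity is concave, so its average since $t_1$ is at least $v_0/2$ for as long as it remains nonnegative. The agent therefore reaches a peak $M\le W$ at a time $t_2\le2W/v_0$.

Put $A=-\ddot x(t_2)>0$. Since $-\ddot x\le A$ on $[t_1,t_2]$,

$$v_0^2\le\dot x(t_1)^2\le2A(M-W+R)\le2AM\theta^2.$$

After the peak, $-\ddot x\ge A$. So the agent returns to the center within a further time $\sqrt{2M/A}\le2W\theta/v_0$. Its speed there is at least $\sqrt{2AM}\ge v_0/\theta$, and its derivatives of orders $1,\dots,n-1$ are negative.

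The argument now repeats for $-x$. The bounds on the durations of the excursions sum to $T_*$, while the crossing speeds tend to infinity. This is impossible for a motion on $[0,T_*]$.

If $R>W$, both walls are in range near the center, so inputs of either sign are repulsive there. Multiplying the initial Taylor polynomial by a smooth cutoff of short duration brings the agent to rest without leaving that zone. ∎

Take $W=2$ m, $R=0.5$ m and $v_0=1$ m/s, so that $\theta=\frac12$. The following bounds hold for every $n\ge3$ and every repulsive law, for as long as the motion stays safe.

| Return to the center | Latest time (s) | Least speed (m/s) |
|---|---|---|
| 1 | 6 | 2 |
| 2 | 9 | 4 |
| 3 | 10.5 | 8 |
| 4 | 11.25 | 16 |

No such law survives 12 s. By comparison, a second-order agent with a barrier potential of the same range crosses the center at 1 m/s forever.

## 6 Conclusion

For agents of order at least three in a bounded region without jamming, short-range repulsion cannot supply all of the impulse needed to survive a non-grazing encounter. The push that stops an agent remains stored in its higher derivatives, and later pushes cannot remove it safely. Under the growth assumption, this obstruction holds for every gain, information pattern and switching signal. In a fenced workspace it confines the global guarantee of barrier potentials to orders one and two.

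Several questions remain open. The admissible range $\varepsilon$ is not explicit in general, and its dependence on the number of agents is unknown. The general theorem does not cover tangential avoidance forces, unequal reactions between followers, or state-dependent input matrices. These can change the work estimate in Lemma 3.3, and it would be useful to know when they restore safety.

## Appendix A: Safety and Boundedness Analysis

For a barrier potential, put $\mu_k=-V'(h_k)$. The terms with $h_k>\rho$ are bounded. Applying Lemma 3.1 at the current configuration therefore gives

$$\mu\le C(1+\|\nabla U\|),\qquad\|\partial_yU\|\le C(1+\|\nabla U\|). \tag{18}$$

Convexity and $V(0+)=\infty$ imply that $-V'(h)\to\infty$ as $h\to0$. So (18) shows that $\|\nabla U\|\to\infty$ as $U\to\infty$.

### A.1 Barrier Potentials for Orders One and Two

Let $n=1$. Then $g$ is bounded on the operating region, and (18) gives

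$$\dot U=-\|\nabla U\|^2+g\cdot\nabla U+\partial_yU\cdot\dot y\le-\|\nabla U\|^2+C(1+\|\nabla U\|). \tag{19}$$

The right side is negative when $U$ is large. Hence $U$ is bounded, and the solution exists for all time with positive clearances.

Let $n=2$. Combine the vectors of Lemma 3.1 by a smooth partition of unity subordinate to balls of radius $\rho$, and multiply by $HL/\gamma$. This gives a smooth field $b(z)$ with $b\cdot\nabla h_k\ge HL$ at all points of $\mathcal K$ where $h_k\le\rho$. Put $E=\frac12\|\dot x-b\|^2+U$. Then

$$\dot E=(\dot x-b)\cdot\big(g-b'(z)\dot z\big)-\sum_k\mu_k\big(b\cdot\nabla h_k+\partial_yh_k\cdot\dot y\big).$$

The summands with $h_k\le\rho$ are nonnegative, and the others are bounded. Hence $\dot E\le C(1+E)$. So $U$ and $\dot x$ are bounded on bounded time intervals, which completes the proof of Theorem 4.4. ∎

### A.2 Proof of Proposition 4.5

**Part 1: Safety and bounded inputs.** Put $\chi=\dot x+\lambda x+\nabla U$. By (17),

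$$(D+\lambda)^{n-1}\chi=\lambda^n\hat x+w.$$

The right side is bounded on the maximal interval of existence, because $z\in\mathcal K$. Hence $\chi,\dots,\chi^{(n-2)}$ are bounded there.

Now $\dot x=(\chi-\lambda x)-\nabla U$ is a first-order equation with bounded forcing. By (19), $U$ is bounded, so the clearances are bounded away from zero. The identity

$$x^{(l+1)}=\chi^{(l)}-\lambda x^{(l)}-D^l\nabla U,\qquad0\le l\le n-2,$$

then bounds the whole state by induction, since $D^l\nabla U$ is a smooth function of $z,\dots,z^{(l)}$. The inputs (17) are therefore bounded, and the solution exists for all time.

**Part 2: Formation error.** While all clearances are at least $R$, we have $u=0$. Direct substitution gives

$$\begin{aligned}\dot\xi_i^l&=\lambda(\xi_i^{l+1}-\xi_i^l)-\dot y,\qquad0\le l\le n-2,\\ \dot\xi_i^{n-1}&=\lambda\Big(\sum_{j\ge1}a_{ij}\xi_j^0-\xi_i^{n-1}\Big)+\lambda^{1-n}w_i-\dot y.\end{aligned}$$

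This is a first-order consensus system on $nN$ nodes, together with a root held at zero. At every instant, every node is reachable from the root. We give the standard contraction argument; compare [15].

Use the time variable $\lambda t$, and let $\Phi$ be the entrywise nonnegative transition matrix from any initial time, which we shift to zero. The vector $\zeta=\mathbf 1-\Phi\mathbf 1$ solves the unforced system with zero initial data and the root held at one. Thus $\zeta\ge0$ and $\dot\zeta\ge-\zeta$ componentwise.

Let $\alpha$ be the least positive weight, and put $\alpha_*=\alpha/(9nN)$. Suppose that at an integer time $l<nN$ we have $\zeta\ge\alpha_*^l$ on a set $S$ of $l+1$ nodes containing the root. This holds for $l=0$. During the next unit of time, $\zeta\ge\alpha_*^l/3$ on $S$.

At every instant some edge leaves $S$. So one node outside $S$ receives such an edge for a total time of at least $1/(nN)$. By variation of constants, its value at time $l+1$ is at least $\alpha_*^{l+1}$. We add this node to $S$ and continue.

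After $nN$ steps, $\|\Phi\|_\infty\le1-\alpha_*^{nN}$. The transition matrix therefore decays exponentially in $\lambda t$, uniformly over switching signals. The forcing at each node is at most $L+\lambda^{1-n}\bar w$, and variation of constants gives the stated estimate. ∎
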